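\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\PD}{\ensuremath{\langle D\rangle}}
\newcommand{\PP}{\ensuremath{\langle P\rangle}}

\begin{document}

\title{A short proof of the oracle complexity bound\\
for linear semi-infinite feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
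\maketitle

\begin{abstract}
Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya showed that, with
$O(m^3\log\epsilon^{-1})$ calls to a separation oracle, one can either solve a
homogeneous linear semi-infinite system in $m$ variables or conclude that its
feasible unit vectors span no parallelepiped of volume larger than $\epsilon$.
In this note we give a short proof of their theorem, with the bound
$16m(m+\log_2\epsilon^{-1})$. Whenever a constraint is violated, we take a
perceptron step along its normal and stretch the space along that normal by the
same amount. The triangle inequality then shows that the length of a feasible
vector grows no faster than its inner product with the iterate. This observation
replaces the search for a rescaling direction on which the earlier proofs depend.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given nonzero vectors $\ba_t\in\R^m$, indexed by an arbitrary set $T$, we study
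the problem
\[
 \PD\quad \mbox{find } \by \mbox{ s.t. } \ba_t^T\by>0\ \ (t\in T).
\]
The data are accessible only through the following oracle, one call of which
costs $C_o$ operations.
\medskip

\noindent\textbf{Oracle}$(\by)$\\
\begin{tabular}{ll}
\textbf{Input:} & $\by\in\R^m\setminus\{\bzero\}$\\
\textbf{Output:} & confirmation that $\by$ solves \PD, or a pair $(t,\ba_t)$ with
$\ba_t^T\by\le0$.
\end{tabular}
\medskip

\noindent
The difficulty of an instance is measured through the cone
$\cC=\{\bu\mid \ba_t^T\bu\ge0\ (t\in T)\}$ by
\[
 d^*=\sup\bigl\{\,|\det(\bu_1,\ldots,\bu_m)| \bigm|
 \bu_i\in\cC,\ \norm{\bu_i}\le1\ (i=1,\ldots,m)\,\bigr\}.
\]
This is the number denoted by $d^*(\mathcal F(I,1))$ in the paper of Muramatsu,
Kitahara, Louren\c{c}o, Okuno and Tsuchiya \cite{MKLOT}. Their main result
\cite[Theorem~12 and Corollary~13]{MKLOT}, which extends work of Chubanov
\cite{Chubanov}, is that $O((m^2+C_o)m^3\log\epsilon^{-1})$ arithmetic operations
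suffice to reach one of three outcomes:
\begin{enumerate}[$(i)$]
\item a solution of \PD;
\item a certificate that \PD\ is infeasible;
\item a correct declaration that $d^*\le\epsilon$.
\end{enumerate}
As in \cite{MKLOT}, operations on real numbers, including the square root needed
to normalize a vector, have unit cost.

We prove that $(i)$ or $(iii)$ can always be reached, deterministically, in
\[
 O\bigl((m^2+C_o)\,m\,(m+\log\epsilon^{-1})\bigr)
\]
operations and $O(m^2)$ space. This implies the result above. We assume nothing
about $T$, and we do not need the full-dimensionality assumption of \cite{MKLOT}.
The simplification comes from a change in the algorithm: we rescale a little at
every iteration. The whole proof is Lemma~\ref{lem:BP} followed by one application
of Hadamard's inequality.

\subsection{Previous works on rescaling algorithms}

Rescaling algorithms for \PD\ go back to Betke \cite{Betke} and to Dunagan and
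Vempala \cite{DV}. They alternate between two tasks. A first-order method is run in
fixed coordinates, and if it fails, a change of coordinates is extracted from its
output. Most of the analysis is spent on the second task.

In \cite{MKLOT}, which follows \cite{Chubanov}, von Neumann's method produces a
short convex combination of constraint normals. An index elimination procedure
keeps its support of size at most $m+1$. The largest weight then identifies a
direction in which the cone is thin, and the space is stretched in that direction.
Dadush, V\'egh and Zambelli \cite{DVZ} and Hoberg and Rothvoss \cite{HR} need no
bound on the support. They rescale by a matrix of higher rank built from the whole
combination, and estimate its determinant through its eigenvalues. Theirs is the
simplest earlier rescaling argument known to us. Recently, Ene, Nguyen, Nguyen and
Vladu \cite{ENNV} saved a factor of $m$ in the number of perceptron steps by a
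randomized rank-two rescaling; see also Chu and Zhang \cite{CZ}. The results of
\cite{DVZ,HR,ENNV,CZ} are stated in terms of a width or margin instead of $d^*$.

Table~\ref{tab:1} lists what the second task requires in each approach. In our
proof this task is absent. We rescale along whichever normal the oracle has just
returned, whether or not the cone is thin in that direction.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
 & rescaling is built from & additional tools\\ \hline
\cite{MKLOT} & normal of largest weight & index elimination, updates of an inverse\\
\cite{DVZ,HR} & a weighted sum of $\ba_t\ba_t^T$ & determinant--trace bound, inverse or root\\
\cite{ENNV} & a random signed sum & moment bounds, Paley--Zygmund inequality\\
this note & the current normal & none
\end{tabular}
\caption{How the rescaling is obtained}\label{tab:1}
\end{table}

Several ingredients are borrowed. The bound on the length of the iterate is
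Novikoff's perceptron estimate \cite{Novikoff}. Measuring progress by the
determinant of $m$ feasible vectors is the idea of \cite{Chubanov,MKLOT}. In
\cite{DVZ,HR}, the growth of a feasible vector under rescaling is already bounded
by its inner product with a short combination of normals, and inequality
\eqref{eq:potential} below can be seen as a step-by-step form of that idea.
Stretching the space along each oracle answer is Shor's space dilation
\cite{Shor}, from which the ellipsoid method developed; Rodomanov and Nesterov
\cite{RN} combine the latter with subgradient steps. In form, our iteration is
closest to the higher-order perceptron of Brotto, Gentile and Vitale \cite{BGV}.
That algorithm also maintains a perceptron vector and a product of rank-one
contractions, and it is analyzed through margin-based mistake bounds. The
contribution of this note is the argument of Lemma~\ref{lem:BP}, which we have not
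seen elsewhere.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} records two facts from linear algebra and comments on
outcome $(ii)$. The proof is in Sections~\ref{sec:BP} and~\ref{sec:main}.
Section~\ref{sec:app} states the consequences for semidefinite programming (SDP)
and second-order cone programming (SOCP), and Section~\ref{sec:concl} compares the
argument with the ellipsoid method.

\section{Preliminary observations}\label{sec:prelim}

For a unit vector $\ba\in\R^m$ and $\eta>0$, the symmetric matrices
\begin{equation}\label{eq:D}
 D=I-\frac{\eta}{1+\eta}\,\ba\ba^T,\qquad D^{-1}=I+\eta\,\ba\ba^T
\end{equation}
fix every vector orthogonal to $\ba$, and multiply $\ba$ by $(1+\eta)^{-1}$ and by
$1+\eta$, respectively. Hence $D$ does not increase lengths, and
$\det D^{-1}=1+\eta$. We also use Hadamard's inequality,
$|\det(\bv_1,\ldots,\bv_m)|\le\norm{\bv_1}\cdots\norm{\bv_m}$.

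The certificate in outcome $(ii)$ is a solution of
\[
 \PP\quad \mbox{find } T_+\subseteq T \mbox{ and } x_t>0\ (t\in T_+)
 \mbox{ s.t. } \sum_{t\in T_+}x_t\ba_t=\bzero,\ \ 1\le|T_+|\le m+1 .
\]
The theorem of \cite{MKLOT} permits this outcome but does not promise it for any
instance. Nor is it ever needed: if \PP\ is feasible, then $\cC$ is orthogonal to
$\ba_t$ for $t\in T_+$, so $d^*=0$ and $(iii)$ is a correct answer. We therefore
leave it out of the algorithm. The end of Section~\ref{sec:main} shows how to
restore it as an early exit.

\section{Basic Procedure}\label{sec:BP}

The basic procedure maintains a scaling matrix $M$ and a vector $\bz$. A point
$\bu$ of the original space has scaled coordinates $M^{-1}\bu$, so $\bz$ stands for
the point $M\bz$. We fix
\[
 \eta=\frac1{8m}.
\]

\noindent\textbf{Basic Procedure}\\[1mm]
\begin{tabular}{ll}
\textbf{Input:} & an invertible matrix $M_0\in\R^{m\times m}$\\
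\textbf{Output:} & a solution of \PD, or an invertible matrix $M$\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Set $M=M_0$ and $\bz=\bzero$.
\item[] Step 2. Set $\by=M\bz$; if $\bz=\bzero$, take any nonzero $\by$ instead.
Call Oracle$(\by)$. If $\by$ solves \PD, return it. Otherwise let $\ba_t$ be the
vector received.
\item[] Step 3. Set $\ba=M^T\ba_t/\norm{M^T\ba_t}$, define $D$ by \eqref{eq:D},
and update
\[
 \bz\leftarrow D(\bz+\eta\ba),\qquad M\leftarrow MD.
\]
\item[] Step 4. If Step 3 has been executed $16m^2$ times, return $M$. Otherwise go
to Step 2.
\end{itemize}

The next lemma says that an unsuccessful call stretches volumes at least as much as
a dilation by $4$, while it stretches feasible vectors by at most $2$.

\begin{lemma}\label{lem:BP}
If the basic procedure with input $M_0$ returns a matrix $M$, then
\[
 |\det M^{-1}|\ge4^m\,|\det M_0^{-1}|
 \qquad\mbox{and}\qquad
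 \norm{M^{-1}\bu}\le2\,\norm{M_0^{-1}\bu}\quad(\bu\in\cC).
\]
\end{lemma}

\begin{proof}
Each of the $16m^2=8m\cdot2m$ iterations multiplies $\det M^{-1}$ by $1+\eta$, and
$(1+\eta)^{8m}\ge1+8m\eta=2$. This gives the first inequality.

Fix $\bu\in\cC$ and follow the vector $\bv=M^{-1}\bu$ through one iteration, marking
updated values by a prime. Since $\ba_t^TM\bz\le0\le\ba_t^T\bu$, we have
\[
 \ba^T\bz\le0\le\ba^T\bv .
\]
The left inequality gives
$\norm{\bz'}^2\le\norm{\bz+\eta\ba}^2\le\norm{\bz}^2+\eta^2$. Thus
$\norm{\bz}\le4m\eta=1/2$ throughout the procedure.

Next, $\bv'=D^{-1}\bv=\bv+\eta(\ba^T\bv)\ba$ with $\ba^T\bv\ge0$. The triangle
inequality and the symmetry of $D$ give, respectively,
\[
 \norm{\bv'}\le\norm{\bv}+\eta\,\ba^T\bv,
 \qquad
 (\bz')^T\bv'=(\bz+\eta\ba)^TDD^{-1}\bv=\bz^T\bv+\eta\,\ba^T\bv .
\]
Subtracting, we get
\begin{equation}\label{eq:potential}
 \norm{\bv'}-(\bz')^T\bv'\ \le\ \norm{\bv}-\bz^T\bv .
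\end{equation}
The procedure starts with $\bz=\bzero$ and ends with $\norm{\bz}\le1/2$, so at the
end
\[
 \tfrac12\norm{\bv}\ \le\ \norm{\bv}-\bz^T\bv\ \le\ \norm{M_0^{-1}\bu}. \qedhere
\]
\end{proof}

\section{The main algorithm}\label{sec:main}

All rescaling takes place inside the basic procedure, so the main algorithm only has
to repeat it. The number of calls is
\[
 s_\epsilon=\bigl\lceil m^{-1}\log_2\epsilon^{-1}\bigr\rceil .
\]

\noindent\textbf{Main Algorithm}\\[1mm]
\begin{tabular}{ll}
\textbf{Input:} & the oracle for \PD\ and $\epsilon\in(0,1)$\\
\textbf{Output:} & a solution of \PD, or the declaration that $d^*\le\epsilon$\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Set $M=I$.
\item[] Step 2. Do the following $s_\epsilon$ times. Call the basic procedure with
input $M$. If it finds a solution of \PD, return that solution; otherwise replace
$M$ by the matrix returned.
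\item[] Step 3. Declare that $d^*\le\epsilon$.
\end{itemize}

\begin{theorem}\label{th:main}
If the first $s$ calls of the basic procedure find no solution of \PD, then
$d^*\le2^{-ms}$. In particular, the declaration in Step 3 is correct.
\end{theorem}

\begin{proof}
Let $M$ be the matrix after $s$ calls, and let $U=(\bu_1,\ldots,\bu_m)$ with
$\bu_i\in\cC$ and $\norm{\bu_i}\le1$. By Lemma~\ref{lem:BP}, applied $s$ times, and
Hadamard's inequality,
\[
 4^{ms}\,|\det U|\ \le\ |\det(M^{-1}U)|\ \le\ \prod_{i=1}^m\norm{M^{-1}\bu_i}
 \ \le\ 2^{ms}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
The main algorithm solves \PD\ or correctly declares that $d^*\le\epsilon$ after at
most $16m(m+\log_2\epsilon^{-1})$ oracle calls. It uses
$O((m^2+C_o)\,m\,(m+\log\epsilon^{-1}))$ arithmetic operations and stores $O(m^2)$
numbers.
\end{corollary}

\begin{proof}
There are at most $16m^2s_\epsilon\le16m(m+\log_2\epsilon^{-1})$ iterations. Each
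consists of one oracle call, a constant number of matrix--vector products and a
rank-one update of $M$. Apart from counters, only $M$ and $\bz$ are kept between
iterations.
\end{proof}

For $\epsilon\le1/2$ we have $m(m+\log_2\epsilon^{-1})\le2m^2\log_2\epsilon^{-1}$.
Hence Corollary~\ref{cor:main} gives the bound of \cite{MKLOT} with a factor of $m$
to spare, and the proof is complete.\footnote{For $\epsilon>1/2$, the factor
$\log\epsilon^{-1}$ in that bound is read as a constant. The number of calls printed
in \cite[Theorem~12]{MKLOT} is $(\frac12\log_2e)\log_2\epsilon^{-1}$, although the
estimate $d^*\le(\sqrt e/2)^s$ proved there requires
$(1-\frac12\log_2e)^{-1}\log_2\epsilon^{-1}$. The difference does not affect the
order of the bound. With our basic procedure the printed number, rounded up, is
enough. This follows from Theorem~\ref{th:main}, together with the fact that
$d^*\in\{0,1\}$ when $m=1$.}

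We close with the optional exit $(ii)$. The algorithm of \cite{MKLOT} takes it when
its iterate happens to be exactly zero, and the same test is available here. By
induction, $\bz=M^T\sum_tx_t\ba_t$ within a call of the basic procedure, where the
weights start at zero and Step 3 adds $\eta/\norm{M^T\ba_t}$ to $x_t$. If Step 3
produces $\bz=\bzero$, then $\sum_tx_t\ba_t=\bzero$ with at most $16m^2$ positive
weights. The usual Carath\'eodory reduction removes them one at a time, each by a
Gaussian elimination of cost $O(m^3)$, until a solution of \PP\ remains. This
variant has to record the oracle answers of the current call. Its extra cost of
$O(m^5)$ operations is paid at most once, and so stays within the operation count
of \cite{MKLOT}.

\section{Applications to SDP and SOCP}\label{sec:app}

The two applications in \cite[Section~5]{MKLOT} follow by supplying an oracle. In
both of them, an oracle answer with a zero normal proves infeasibility, and we stop
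if one occurs.

\subsection{SDP}

Let $A_1,\ldots,A_m$ be symmetric matrices of order $n$. The condition that
$X=\sum_iy_iA_i$ be positive definite is \PD\ with $T=\R^n\setminus\{\bzero\}$ and
$(\ba_{\bw})_i=\bw^TA_i\bw$. The oracle attempts a Cholesky factorization of $X$. If
this fails, it has found a leading principal block
$\left(\begin{smallmatrix}X_1&\bb\\ \bb^T&c\end{smallmatrix}\right)$ in which $X_1$
is positive definite or empty and $c-\bb^TX_1^{-1}\bb\le0$. Then
$\bw=(-X_1^{-1}\bb,1,0,\ldots,0)$ satisfies $\bw^TX\bw\le0$. Thus
$C_o=O(mn^2+n^3)$, and Corollary~\ref{cor:main} gives
\[
 O\bigl((m^2+mn^2+n^3)\,m\,(m+\log\epsilon^{-1})\bigr)
\]
operations in total.

\subsection{SOCP}

Let $A\in\R^{m\times n}$, and let $\cK\subseteq\R^n$ be a product of second-order
cones. Since $\cK$ is self-dual, the condition $A^T\by\in\operatorname{int}\cK$ is
\PD\ with $T=\cK\setminus\{\bzero\}$ and $\ba_{\bw}=A\bw$. The oracle looks for a
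block $(x_0,\tilde\bx)$ of $A^T\by$ with $x_0\le\norm{\tilde\bx}$. In that block it
sets $\bw$ equal to $(1,-\tilde\bx/\norm{\tilde\bx})$, or to $(1,\bzero)$ if
$\tilde\bx=\bzero$, and it sets the other blocks to zero. Counting the products with
$A$ and $A^T$, we have $C_o=O(mn)$, and the total is
\[
 O\bigl((m+n)\,m^2\,(m+\log\epsilon^{-1})\bigr).
\]
Both totals are within the corresponding bounds of \cite{MKLOT}.

\section{Concluding Remarks}\label{sec:concl}

The proof uses each of the two signs $\ba^T\bz\le0\le\ba^T\bv$ once. The first keeps
$\bz$ short, and the second makes $\norm{\bv}-\bz^T\bv$ nonincreasing.

We do not claim the order of the bound in Corollary~\ref{cor:main} as an algorithmic
advance, because the ellipsoid method attains it too. After $k$ central cuts, that
method encloses $\{\bu\in\cC\mid\norm{\bu}\le1\}$ in an ellipsoid whose volume is at
most $e^{-k/(2m)}$ times that of the unit ball \cite[Section~2.2]{Bubeck}. This
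ellipsoid contains the origin, so Hadamard's inequality gives
$d^*\le2^me^{-k/(2m)}$. That route, however, requires constructing an ellipsoid
around a half-ellipsoid, verifying the containment, and estimating a volume ratio in
which one axis shrinks while the others grow.

Our argument has a similar geometric reading. For $\norm{\bz}<1$, the set
$\{\bv\mid\norm{\bv}-\bz^T\bv\le1\}$ is an ellipsoid with a focus at the origin, and
its center is a positive multiple of $\bz$. Every cut of a homogeneous system passes
through this focus. When the ellipsoid is described from its focus, the containment
\eqref{eq:potential} is just the triangle inequality, and its axes and volume never
have to be computed.

\end{document}
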